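\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sig}{\Sigma_2^p}
\newcommand{\Del}{\Delta_2^p}
\newcommand{\Exist}{\mathrm{EX}}
\newcommand{\MD}{\mathrm{MD}}
\DeclareMathOperator{\conv}{conv}

\title{When does nonconvex equilibrium require bilevel programming?\\
A complexity trichotomy for linear side constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pure equilibria of games and markets with mixed-integer players are usually computed by methods from bilevel programming, although potential games and competitive markets reduce to ordinary optimization.
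We determine when the bilevel structure can be avoided.
Fix any rational linear side constraints between prices and quantities, impose them in each period, and let the players be arbitrary bounded mixed-integer linear programs.
We prove that either every instance has an equilibrium, or deciding existence is $\Del$-complete, or it is $\Sig$-complete.
Once the players who cannot affect existence are removed, the middle case occurs exactly when equilibria are interchangeable, meaning that the prices of one support the quantities of any other.
In that case polynomially many single-player problems and one joint mixed-integer program suffice.
We also classify the minimum disequilibrium problem: it is $\Sig$-complete unless it is trivial or splits into a primal and a dual problem.
For example, in a market with price-responsive demand, existence is $\Del$-complete while minimizing total opportunity cost is $\Sig$-complete.
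A further consequence is a dichotomy for Nash games with arbitrary nonlinear interactions on finite per-period action sets.
\end{abstract}

\section{Introduction}

Start-up costs, minimum output levels and other discrete decisions can leave a market or a game without a pure equilibrium.
Harwood, Trespalacios, Papageorgiou and Furman \citep{harwood} model such problems by letting each player optimize against a parameter, such as a price, that is tied to the players' decisions by side constraints.
They view equilibrium as a bilevel feasibility problem and minimize the players' total regret by constraint generation.
The optimal value is called the \emph{minimum disequilibrium}.
Related methods for integer programming games appear in \citep{dragotto,hao}.
These methods alternate between a master problem and best-response problems, with no polynomial bound on the number of rounds.

Two kinds of model are known to need less.
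A potential game is solved by one optimization problem \citep{monderer}.
In a competitive market, the minimum disequilibrium is the gap between a welfare problem and its Lagrangian dual \citep[Theorem~2]{harwood}; see also \citep{bikhchandani,duguet,harkspricing}.
In both cases the simplification comes from the way the players are coupled, whatever their own decision problems are.
A modeler typically knows the coupling in advance, because it expresses the market rules.
It is therefore natural to ask for which couplings a bilevel method is needed.

Complexity theory makes the question precise.
The class $\Del=\mathrm{P}^{\mathrm{NP}}$ consists of the problems solvable in polynomial time when each call to a mixed-integer linear programming (MILP) solver counts as one step.
A $\Sig$-complete problem is as hard as integer bilevel programming, and it is not in $\Del$ unless the polynomial hierarchy collapses.
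Carvalho, Lodi and Pedroso \citep{carvalho18,carvalho22} proved that equilibrium existence for integer programming games is $\Sig$-complete.
Their reductions are free to choose the interaction between the players, so they do not settle the status of a given market model.
On the positive side, Gr\"ubel et al.~\citep{gruebel} decide existence in certain nonconvex markets by first narrowing down the prices, and Harks and Schwarz \citep{harksgnep} characterize pure equilibria through a convexified game.
We know of no earlier complexity classification over all couplings.

We give one, in the spirit of Schaefer's theorem for satisfiability \citep{schaefer}: the coupling is fixed and the players are the input.
The contributions are as follows.
\begin{itemize}
\item For every linear coupling, equilibrium existence is trivial, $\Del$-complete or $\Sig$-complete, and we give the criterion (Theorem~\ref{thm:main}).
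The lower bounds hold with a constant number of prices.
\item In the $\Del$ case, an exact method decides existence with polynomially many single-player MILPs and one joint MILP (Theorem~\ref{thm:alg}).
\item For every linear coupling, we classify minimum disequilibrium (Theorem~\ref{thm:md}).
The result is a converse to \citep[Theorem~2]{harwood}: primal-dual decomposition is the only nontrivial way to avoid $\Sig$-completeness.
\item For Nash games built from any finite stage game, existence is trivial or $\Sig$-complete (Theorem~\ref{thm:stage}).
\end{itemize}
Table~\ref{tab:models} lists some consequences.
Its third row is the coupling behind the minimum total opportunity cost problem of Fuller and \c{C}elebi \citep{fuller}, as formulated in \citep[Section~6.2]{harwood}.
There, deciding existence by minimizing disequilibrium means solving a harder problem than necessary, unless the hierarchy collapses.

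\begin{table}[t]
\caption{Complexity for some couplings between prices $x_i$ and quantities $y_i$, with multi-period MILP players. Here $\beta>0$.}
\label{tab:models}
\centering\small
\begin{tabular}{p{4.3cm}lll}
\hline
Model & Coupling in each period & Existence & Min.\ disequilibrium\\
\hline
Cournot, linear demand & $x_i=\beta\sum_{j\ne i}y_j$ & always & zero\\
Price takers, market clearing & $x_1=\dots=x_m$, $\sum_j y_j=0$ & $\Del$-complete & $\Del$-complete\\
Price takers, linear demand & $x_i=\beta\sum_j y_j$ & $\Del$-complete & $\Sig$-complete\\
Cournot firm and price taker & $x_1=\beta y_2$, $x_2=\beta(y_1+y_2)$ & $\Sig$-complete & $\Sig$-complete\\
Zero-sum & $x_1=y_2$, $x_2=-y_1$ & $\Sig$-complete & $\Sig$-complete\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:model} defines the model.
Section~\ref{sec:char} states the trichotomy and proves its lower bounds, and Section~\ref{sec:method} gives the solution method.
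Section~\ref{sec:md} treats minimum disequilibrium.
Section~\ref{sec:examples} applies the results to market models and to nonlinear interactions.
Two longer proofs are in the appendices.

\section{Definition of the model and relationship to other frameworks}
\label{sec:model}

\subsection{Games with a fixed coupling}

Let $I=\{1,\dots,m\}$ index the players, and let $E_i=\R^{n_i}$ and $E=\prod_i E_i$.
A \emph{coupling} is a linear subspace $R\subset E\times E$ defined by rational equations.
It lists the pairs of prices and quantities that are allowed in one period.
With $N$ periods, the side constraint is $(x,y)\in R^N$, meaning $(x^t,y^t)\in R$ for $t=1,\dots,N$.
Periods may equally stand for products or locations.
We write $x_i,y_i\in E_i^N$ for the blocks of player $i$.

A \emph{game under $R$} consists of $N$ and nonempty action sets $Y_i\subset\R\times E_i^N$.
An action $(c_i,y_i)$ is a private cost and a vector of quantities.
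Given prices $x_i$, player $i$ solves
\[
g_i^*(x_i)=\min\{c_i+\ip{x_i}{y_i} : (c_i,y_i)\in Y_i\}.
\]
Each $Y_i$ is given as a projection of a rational mixed-integer linear system, with explicit bounds on all variables and one known feasible point.
The system may link the periods in any way.

\begin{definition}
A point $(x,c,y)$ is \emph{feasible} if $(x,y)\in R^N$ and $(c_i,y_i)\in Y_i$ for all $i$.
The \emph{regret} of player $i$ is $r_i=c_i+\ip{x_i}{y_i}-g_i^*(x_i)$.
An \emph{equilibrium} is a feasible point at which all regrets vanish.
The \emph{minimum disequilibrium} $\delta$ is the infimum of $\sum_i r_i$ over feasible points, and is $+\infty$ if there are none.
\end{definition}

For fixed $R$, problem $\Exist(R)$ asks whether a given game has an equilibrium.
Problem $\MD(R)$ asks whether $\delta$ is at most a given rational number.

\subsection{Relationship to other frameworks}

Our equilibria are the constrained pure Nash equilibria of \citep{harwood} for linear side constraints and objectives that are linear in prices.
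If $R=\{(My,y)\}$ and the diagonal blocks of $M$ vanish, they are the pure Nash equilibria of an integer programming game with bilinear interaction.
A nonzero diagonal block describes a player who moves its own price but treats that price as given.
Equations on $y$ describe market clearing.
Constant terms, such as a demand intercept or a fixed load, can be absorbed by translating the quantities and adding linear terms to the private costs.

\subsection{Terminology and small solutions}

Games are played \emph{side by side} if they use disjoint periods, each player chooses one action in each game, and private costs are added.
Regrets then add as well.
This operation, finite unions of action sets, Boolean conditions on binary variables, and quadratic functions of binary variables all have mixed-integer linear descriptions of polynomial size.
We use these descriptions without comment.

\begin{lemma}
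\label{lem:small}
If a game has a feasible point, then $\delta$ is attained at a rational point of polynomial size.
Consequently $\Exist(R)$ and $\MD(R)$ belong to $\Sig$, and an equilibrium exists if and only if $\delta\le0$.
\end{lemma}
\begin{proof}
Each $Y_i$ is a finite union of polytopes whose vertices and facets have polynomial size, and some such vertex attains $g_i^*(x_i)$.
Choose one polytope and one vertex for each player.
Consider the feasible points at which each player acts in its chosen polytope and its chosen vertex is a best response.
They form a polyhedron defined by inequalities of polynomial size, and finitely many such polyhedra cover the feasible set.

On each of them the total regret is a nonnegative quadratic function.
It attains its minimum \citep{frankwolfe}, say in the relative interior of a face $F$.
The points of $F$ at which the gradient is orthogonal to $F$ form a nonempty polyhedron on which the function is constant.
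Its inequalities have polynomial size, so it contains a rational point of polynomial size \citep[Chapter~10]{schrijver}.
One can guess this point and verify a bound on its total regret in coNP.
\end{proof}

\section{Characterization of the complexity of existence}
\label{sec:char}

We first remove the players who cannot affect the answer.
We then state the criterion and show that it is sharp.

\subsection{Critical players}

\begin{definition}
A \emph{trap} for player $i$ is a pair of games $\Gamma^-,\Gamma^+$ under $R$ that differ only in the action sets $T^-\subset T^+$ of player $i$, such that $\Gamma^-$ has an equilibrium and $\Gamma^+$ has none.
A player is \emph{critical} if it has a trap.
If $C$ is the set of critical players, the \emph{reduced coupling} is
\[
\bar R=\{(x_C,y_C) : (x,y)\in R,\ y_i=0\text{ for all } i\notin C\}.
\]
\end{definition}

The set $C$ depends only on $R$.
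Proposition~\ref{prop:explicit} below describes it explicitly for the usual market models.

\begin{proposition}
\label{prop:remove}
If player $i$ is not critical, then $\delta$ does not depend on $Y_i$.
Hence deleting the noncritical players turns any game under $R$ into a game under $\bar R$ with the same $\delta$, and every player of $\bar R$ is critical for $\bar R$.
\end{proposition}
\begin{proof}
Fix the other players.
Suppose that an equilibrium exists when $i$ has a single action with rational quantity $a$, and that none exists when this quantity is the rational vector $a'$.
Play two copies side by side.
With the single action $(0,(a,a))$ there is an equilibrium.
Now add two actions of private cost $-1$, with quantities
\[
(a',\,2a-a')\quad\text{and}\quad(2a-a',\,a').
\]
Their midpoint is $(a,a)$, so at any prices one of them is strictly better than the old action.
Neither can be played in an equilibrium, because each has quantity $a'$ in one copy.
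This is a trap, a contradiction.

Thus existence is the same for all single rational actions.
If an equilibrium exists for some $Y_i$, then by Lemma~\ref{lem:small} one exists for a single rational action, and hence for every such action.
Enlarging the action set cannot destroy existence, so one exists for every action set $Y_i'$.

Next take a rational feasible point for $Y_i$, with regrets $r_j$.
Give each $j\ne i$ the additional action $(c_j-r_j,y_j)$, and restrict $i$ to its current action.
This game has an equilibrium, so it still has one when $i$ has the set $Y_i'$.
In the latter equilibrium, replace each discounted action by the original one.
The result is feasible for $Y_i'$, with regret zero for $i$ and at most $r_j$ for $j\neq i$.
By Lemma~\ref{lem:small} and symmetry, $Y_i$ and $Y_i'$ give the same $\delta$.

The remaining claims follow by giving every noncritical player the set $\{(0,0)\}$, both in the given game and in the traps.
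\end{proof}

\subsection{The trichotomy}

For a coupling $R$ and for $(u,v)\in E^N\times E^N$, put
\[
U=\{u:(u,0)\in R\},\qquad V=\{v:(0,v)\in R\},\qquad q_i(u,v)=\ip{u_i}{v_i}.
\]
For $(u,v)\in R^N$, the conditions $u\in U^N$ and $v\in V^N$ are equivalent.

\begin{definition}
\label{def:inter}
The coupling $R$ is \emph{interchangeable} if, for every $N$ and every rational $(u,v)\in R^N$,
\[
q_i(u,v)\le0\ \text{ for all } i
\quad\Longrightarrow\quad
q_i(u,v)=0\ \text{ for all } i,\ \text{ and } u\in U^N.
\]
\end{definition}

To explain the name, let $(x,c,y)$ and $(x',c',y')$ be rational equilibria of one game.
Adding the two optimality inequalities of player $i$ gives $q_i(x-x',y-y')\le0$.
If $R$ is interchangeable, both inequalities are tight and $(x,c',y')$ is an equilibrium too.
Conversely, if $(u,v)$ violates the condition, the game with $Y_i=\{(0,\pm v_i)\}$ has the equilibria $\pm(u,0,v)$, while $(u,0,-v)$ is not one.
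The condition is a relative of column adequacy for linear complementarity problems \citep{cottle}.

\begin{theorem}
\label{thm:main}
Let $R$ be any coupling.
\begin{enumerate}
\item If no player is critical, every game under $R$ has an equilibrium.
\item If some player is critical and $\bar R$ is interchangeable, $\Exist(R)$ is $\Del$-complete.
\item Otherwise $\Exist(R)$ is $\Sig$-complete.
\end{enumerate}
The statements hold when $N$ is part of the input, and also for every sufficiently large fixed $N$.
\end{theorem}

\subsection{Lower bounds}

We know nothing about a trap except that it exists.
The next lemma shows that this is enough to give a critical player actions that count as deviations but are never played.
Let $Z_i\subset\R\times E_i^N$ be sets of \emph{threats}, described like action sets but possibly empty.
Call an equilibrium \emph{stable} if
\begin{equation}
\label{eq:stable}
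c_i+\ip{x_i}{y_i}\le c+\ip{x_i}{z}\qquad\text{for all } i \text{ and all } (c,z)\in Z_i.
\end{equation}

\begin{lemma}
\label{lem:threat}
Given a game and threats for its critical players, one can construct in polynomial time a game under $R$ that has an equilibrium if and only if the given game has a stable equilibrium.
The number of added periods depends only on $R$.
\end{lemma}
\begin{proof}
Fix a trap $\Gamma_i^\pm$, with sets $T_i^\pm$, for each critical player $i$.
At given prices, let $\gamma_i\ge0$ be the amount by which the optimal value of $i$ falls when $T_i^-$ is replaced by $T_i^+$.
An action is a best response exactly when it is a convex combination of best-response vertices of one of the player's polytopes.
Hence the equilibria of $\Gamma_i^-$ form a finite union of rational polyhedra.
The piecewise linear function $\gamma_i$ therefore attains a rational minimum $h_i$ on them.

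Play the given game and all the traps side by side, with one change.
In the given game and its own trap, a critical player $i$ chooses either
\begin{enumerate}
\item[(a)] an action in $Y_i$ and an action in $T_i^-$, or
\item[(b)] an action in $Z_i$ and an action in $T_i^+$, at an additional private cost $h_i$.
\end{enumerate}
Its choices in the traps of the other players remain independent.

Consider an equilibrium of the new game.
If $i$ used (b), its trap would be at an equilibrium of $\Gamma_i^+$, which is impossible.
So all critical players use (a), and both the given game and every $\Gamma_i^-$ are at equilibrium.
In particular $\gamma_i\ge h_i$.
Since switching to (b) does not pay,
\[
c_i+\ip{x_i}{y_i}\le c+\ip{x_i}{z}+h_i-\gamma_i\qquad\text{for all }(c,z)\in Z_i,
\]
and \eqref{eq:stable} follows.
Conversely, combine a stable equilibrium with equilibria of the $\Gamma_i^-$ at which $\gamma_i=h_i$.
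No deviation of type (a) pays, and by \eqref{eq:stable} none of type (b) does.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The game in which every action set is $\{(0,0)\}$ has an equilibrium, so part~1 follows from Proposition~\ref{prop:remove}.
By the same proposition we may now assume that $R=\bar R$ and all players are critical.
The upper bounds are Lemma~\ref{lem:small} and Theorem~\ref{thm:alg} below.
By Lemma~\ref{lem:threat}, it suffices to prove the lower bounds for the existence of a stable equilibrium.
Periods with zero quantities can be added at will.

\emph{Part 2.}
Identify truth assignments with nonnegative integers in binary.
It is $\Del$-complete to decide whether a formula is satisfiable and its largest satisfying assignment is odd \citep{krentel}.
Let all quantities be zero.
Give one player an action of cost $0$, and one of cost $-s$ for each odd satisfying assignment $s$.
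Give it a threat of cost $-1/2$, and one of cost $-s$ for each satisfying assignment $s$.
The other players have one action and no threats.
A stable equilibrium exists exactly when the answer is yes.

\emph{Part 3.}
It is $\Sig$-complete to decide whether $\exists s\in\{0,1\}^k\ \forall\sigma\ \varphi(s,\sigma)$ \citep{wrathall}.
Call $s$ \emph{bad} if $\varphi(s,\sigma)$ fails for some $\sigma$, and \emph{good} otherwise.
Badness can be expressed with auxiliary binary variables.
Let $\omega:\{0,1\}^k\to\Z^n$ be an injective linear encoding.
Here we take $n=1$ and $\omega(s)=\sum_j2^{j-1}s_j$, which keeps the number of periods constant; Section~\ref{sec:stage} uses $\omega(s)=s$.
For a vector $a$, let $a\otimes w$ denote $(a_1w,a_2w,\dots)$, placed in successive groups of periods.
Definition~\ref{def:inter} fails in one of two ways.

\emph{Case 1: some rational $(u,v)\in R^N$ has $\kappa_i:=-q_i(u,v)\ge0$ for all $i$, and $\kappa_b>0$ for some $b$.}
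Let
\[
Y_i=\bigl\{\bigl(\tfrac12\kappa_i\|\omega(s)\|^2,\ \omega(s)\otimes v_i\bigr): s\in\{0,1\}^k\bigr\}.
\]
The only threats are the actions of $b$ with bad $s$, with their cost reduced by $\kappa_b/2$.
If every $s$ is bad, each action of $b$ is beaten by a threat, and no equilibrium is stable.
Suppose $s$ is good.
At the prices $\omega(s)\otimes u$, action $s'$ gives player $i$ the objective value
\[
\tfrac12\kappa_i\bigl(\|\omega(s')-\omega(s)\|^2-\|\omega(s)\|^2\bigr).
\]
So $s$ is a best response for everyone, and for $b$ every other action is worse by at least $\kappa_b/2$.
Thus $\omega(s)\otimes(u,v)$ gives a stable equilibrium.

\emph{Case 2: some rational $w=(u,v)\in R^N$ has $q_i(w)=0$ for all $i$, and $u\notin U^N$.}
Choose such a $w$ with as few nonzero blocks $u_1,\dots,u_m,v_1,\dots,v_m$ as possible.
We claim that
\begin{equation}
\label{eq:line}
\{(x,y)\in R^N : x_i\in\R u_i,\ y_i\in\R v_i\text{ for all } i\}=\R w.
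\end{equation}
Otherwise the left side contains a rational $w'$ that is not a multiple of $w$.
The ratios of the blocks of $w'$ to the nonzero blocks of $w$ then take two values $\alpha\ne\beta$.
Both $w'-\alpha w$ and $w'-\beta w$ have fewer nonzero blocks than $w$, and all $q_i$ vanish on them.
By minimality their price parts lie in $U^N$.
Subtracting gives $u\in U^N$, a contradiction.

Both $u$ and $v$ are nonzero.
Choose $b$ with $u_b\ne0$.
Put $\hat\omega(s)=(\omega(s),\|\omega(s)\|^2)\in\Z^{n+1}$ and
\[
Y_i=\{(0,\ \hat\omega(s)\otimes v_i): s\in\{0,1\}^k\}.
\]
These quantities lie in $\R^{n+1}\otimes u_i^\perp$.
Let $B_i$ be the basis of this space obtained by placing a fixed rational basis of $u_i^\perp$ in each group of periods.
Let the integer $\Lambda$ strictly exceed the $\ell_1$ norm of the coordinates in $B_i$ of every quantity in $Y_i$, for all $i$.
Give player $i$ the threats $(0,\pm\Lambda z)$ for $z\in B_i$.
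For each bad $s'$, also give $b$ the threat
\begin{equation}
\label{eq:veto}
\Bigl(\|\omega(s')\|^2-1,\ \ (-2\omega(s'),1)\otimes u_b/\|u_b\|^2\Bigr).
\end{equation}

Consider a stable equilibrium.
If $\mu=\max_{z\in B_i}|\ip{x_i}{z}|$ were positive, one threat would have value $-\Lambda\mu$, which is below the value of every action in $Y_i$.
Hence $x_i\in\R^{n+1}\otimes u_i$ for every $i$.
Applying \eqref{eq:line} in each group of periods gives $(x,y)=a\otimes w$ for some $a$.
Since some $v_j$ is nonzero, $a=\hat\omega(s)$ for some $s$.
At this point all actions have value zero, and \eqref{eq:veto} has value $\|\omega(s')-\omega(s)\|^2-1$.
This is negative exactly when $s'=s$, so $s$ is good.
The same calculation shows that $\hat\omega(s)\otimes w$ gives a stable equilibrium whenever $s$ is good.
\end{proof}

\section{Solution method for interchangeable couplings}
\label{sec:method}

Once equilibrium prices are known, finding matching quantities takes one MILP.
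The method below finds prices by convex minimization over the sets $\conv Y_i$.
The total regret need not be convex, but a suitably weighted total is, and minimizing it reveals linear equations that hold at equilibrium.
On the smaller space, new weights can be chosen.
This is a form of facial reduction \citep{borwein}.
We allow the weights to be algebraic numbers, since the semidefinite conditions that define them do not guarantee rational solutions.

\begin{lemma}
\label{lem:chain}
Let $R$ be interchangeable.
\begin{enumerate}
\item There are rational $\bar d_i>0$ with $\sum_i\bar d_iq_i=0$ on $U\times V$.
\item There are rational subspaces $R=L_0\supsetneq\dots\supsetneq L_K$ with $L_K\subset U\times V$ and the following property.
For each $k<K$ there are real algebraic $d_i\ge0$, rational linear forms $\ell_1,\dots,\ell_J$, and real algebraic $\theta_1,\dots,\theta_J$ that are linearly independent over $\Q$, such that
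\begin{equation}
\label{eq:chain}
\sum_i d_iq_i\ge\Bigl(\sum_j\theta_j\ell_j\Bigr)^2\ \text{ on } L_k,
\qquad L_{k+1}=L_k\cap\bigcap_j\ker\ell_j.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The vectors $(q_i(u,v))_{i\in I}$, over all $N$ and all rational $u\in U^N$ and $v\in V^N$, form a subspace of $\Q^m$.
By interchangeability it contains no nonzero nonpositive vector.
Stiemke's theorem of the alternative gives a positive rational vector orthogonal to it, proving part~1.

For part~2, let $L\subset R$ be a rational subspace not contained in $U\times V$.
In a rational basis of $L$, write $q_i(w)=w^\top Q_iw$ with $Q_i$ symmetric.
Let $P$ be the rational polyhedral cone of symmetric matrices $X$ with $\operatorname{tr}(Q_iX)\le0$ for all $i$.
If $P$ contained a positive definite matrix, it would contain a rational one.
Every positive rational is a sum of rational squares, so this matrix would equal $\sum_t w^t(w^t)^\top$ for rational vectors $w^t$ spanning $L$.
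Applying interchangeability to $(w^t)_t$ would give $L\subset U\times V$.

Hence $P$ can be separated from the positive definite cone.
By Farkas' lemma, some $Q=\sum_id_iQ_i$ with $d\ge0$ is positive semidefinite and nonzero.
These conditions are semialgebraic over $\Q$, so $d$ can be taken algebraic.
Choose an index $a$ with $Q_{aa}>0$.
By Cauchy--Schwarz, $w^\top Qw\ge\ell(w)^2$ for the nonzero form $\ell(w)=(Qw)_a/\sqrt{Q_{aa}}$.
Let $\theta_1,\dots,\theta_J$ be a basis of the rational span of its coefficients, and write $\ell=\sum_j\theta_j\ell_j$.
Extend the $\ell_j$ rationally to $E\times E$.
Their common kernel in $L$ is a proper subspace, so the process ends after at most $\dim R$ steps.
\end{proof}

The data in Lemma~\ref{lem:chain} depend only on $R$.
Algorithm~\ref{alg:main} also uses a number $\rho$ of polynomial size that bounds the coordinates of the point in Lemma~\ref{lem:small}.

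\begin{algorithm}[t]
\caption{Solution method for an interchangeable coupling}
\label{alg:main}
\begin{algorithmic}[1]
\STATE $A\gets R^N$
\FOR{$k=0,\dots,K-1$, with the data $d,\ell_j,\theta_j$ of \eqref{eq:chain}}
\STATE \textbf{Solve convex problem:} approximately minimize $\sum_id_ir_i$ over
\[
P=\{(x,c,y):(x,y)\in A,\ \|x\|_\infty\le\rho,\ (c_i,y_i)\in\conv Y_i\ \forall i\}.
\]
\STATE \textbf{Round:} recover exact values $a_{jt}$, and add the equations $\ell_j(x^t,y^t)=a_{jt}$ to $A$.
\ENDFOR
\STATE \textbf{Solve dual problem:} choose a rational $(x^0,y^0)\in A$ and find a minimizer $\hat x$ of
\[
\textstyle\sum_i\bar d_i\bigl(\ip{x_i}{y_i^0}-g_i^*(x_i)\bigr)\quad\text{over } x\in x^0+U^N,\ \|x\|_\infty\le\rho.
\]
\STATE \textbf{Solve joint MILP:} find $(c,y)$ with
\[
(\hat x,y)\in R^N,\qquad (c_i,y_i)\in Y_i,\quad c_i+\ip{\hat x_i}{y_i}\le g_i^*(\hat x_i)\quad\forall i.
\]
\RETURN $(\hat x,c,y)$, or ``no equilibrium'' if any step fails
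\end{algorithmic}
\end{algorithm}

Apart from its variable bounds and the players' own constraints, the joint MILP has only the side constraints and one inequality per player.
No cuts accumulate in it.
Appendix~\ref{app:alg} specifies the accuracy and the rounding, and proves the following result.

\begin{theorem}
\label{thm:alg}
For a fixed interchangeable coupling, Algorithm~\ref{alg:main} finds an exact equilibrium or correctly reports that none exists.
It runs in polynomial time, apart from polynomially many linear optimizations over individual sets $Y_i$ and one joint MILP.
\end{theorem}

\section{Primal-dual couplings and minimum disequilibrium}
\label{sec:md}

Call $R$ \emph{primal-dual} if $R=U\times V$ and $U\perp V$.
Such a coupling is interchangeable.
Payments cancel in the total regret, so for a feasible game
\begin{equation}
\label{eq:gap}
\delta=\min\Bigl\{\sum_ic_i : y\in V^N,\ (c_i,y_i)\in Y_i\ \forall i\Bigr\}-\max_{x\in U^N}\sum_ig_i^*(x_i).
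\end{equation}
This is the decomposition of \citep[Section~5]{harwood}.
We show that, unless the hierarchy collapses, no other nontrivial reduced coupling admits a comparable method.

\begin{theorem}
\label{thm:md}
Let $R$ be any coupling, and let $N$ be part of the input.
If no player is critical, then $\delta=0$ for every game.
Otherwise $\MD(R)$ is $\Del$-complete if $\bar R$ is primal-dual, and $\Sig$-complete if it is not.
\end{theorem}
\begin{proof}
The first claim is part of Theorem~\ref{thm:main}.
By Proposition~\ref{prop:remove}, assume that all players are critical.
In \eqref{eq:gap} the minimum is an MILP, and the maximum is a linear program whose constraints are separated by best responses.
So the primal-dual case is in $\Del$ \citep{gls}.
Threshold zero gives $\Exist(R)$.
In view of Lemma~\ref{lem:small} and Theorem~\ref{thm:main}, it remains to prove $\Sig$-hardness when $R$ is interchangeable but not primal-dual.

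We first build a fixed finite game $S$ that is symmetric under $(x,y)\mapsto(-x,-y)$.
It will have a rational minimum disequilibrium point, with prices $x^0$, such that $\ip{x_b^0}{v_b}\ne0$ for some player $b$ and the vector $v$ chosen below.

Suppose $R\ne U\times V$.
The projection $V'$ of $R$ onto quantities then strictly contains $V$.
Let the periods of $v$ list a rational basis of $V'$, and put $Y_i=\{(0,\pm v_i)\}$.
The game is feasible.
Any feasible $y$ arises from $v$ by changing signs of blocks, so its periods are linearly independent and again span $V'$.
Thus $y\notin V^N$.
At a rational minimizer, interchangeability now gives $\ip{x_b^0}{y_b}>0$ for some $b$.

Suppose instead that $R=U\times V$, and choose rational $u\in U$, $v\in V$ with $\ip uv<0$.
Let $I'=\{i:u_i\ne0\}$.
Use one main period, in which $v$ is placed, and one extra period for each $i\in I'$.
Each player has the actions $(0,\pm v_i)$.
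Each $i\in I'$ also has actions of cost $-1$ with quantity $\pm\varepsilon v_i$ in the main period and, independently, $\pm u_i$ in its extra period.
By Lemma~\ref{lem:chain}(1), the vector whose only nonzero block is $u_i$ is not in $V$, so no feasible point uses these additional actions.
If $\ip{x_i}{v_i}=0$ for all $i$, the total regret is therefore at least $|I'|$.
On the other hand, take $(\tau u,v)$ in the main period and zero elsewhere.
For small rational $\tau,\varepsilon>0$, its total regret is
\[
|I'|+\tau\Bigl(\ip uv+\varepsilon\sum_i|\ip{u_i}{v_i}|\Bigr)<|I'|.
\]
So every minimizer has the required property.

In either case, label each action of $b$ by the sign of its coefficient of $v_b$.
All best responses to $x^0$ have one label, and all best responses to $-x^0$ have the other.
Both price vectors belong to minimizers, and at each of them the wrong label loses at least some fixed $\mu>0$.
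Rename the labels $0$ and $1$, and let $\delta_S$ be the minimum disequilibrium of $S$.

Fix a trap $\Gamma^\pm$ for $b$ and an equilibrium of $\Gamma^-$.
Replacing every action $(c,y)$ by $(\eta^2c,\eta y)$, and prices $x$ by $\eta x$, multiplies all objective values by $\eta^2$.
We may thus assume that at this equilibrium $b$ would gain less than $\mu$ from access to $T^+$.
Given $\varphi$ as in the proof of Theorem~\ref{thm:main}, play $k$ copies of $S$ and $\Gamma^-$ side by side.
Allow $b$ to use $T^+$ whenever the string of its $k$ labels is bad.

If all strings are bad, this is simply $k$ copies of $S$ beside $\Gamma^+$, and $\delta>k\delta_S$ by Lemma~\ref{lem:small}.
If $s$ is good, use in copy $j$ the minimizer whose best responses have label $s_j$, and use the fixed equilibrium of $\Gamma^-$.
Access to $T^+$ requires a wrong label, so it does not improve the optimal value of $b$.
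The total regret is $k\delta_S$.
Hence $\delta\le k\delta_S$ if and only if a good string exists.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Application: Markets with price impact and clearing constraints}

Many models have a rational subspace $W\subset E$ of quantities that clear the market, shadow prices in $W^\perp$, and a rational price impact matrix $M$:
\begin{equation}
\label{eq:market}
R=\{(x,y): y\in W,\ x-My\in W^\perp\}.
\end{equation}
Replacing $M$ by $\Pi M\Pi$, where $\Pi$ is the orthogonal projection onto $W$, does not change $R$.
We assume this has been done.
Call $i$ \emph{constrained} if $E_i\not\subset W$.
For $j\ne i$, draw an arc $j\to i$ if the block $M_{ij}$ is nonzero.
Call a strongly connected component \emph{potential} if it has no constrained player, its blocks $M_{ii}$ are symmetric negative semidefinite, and there are weights $d_i>0$ with $d_iM_{ij}=d_jM_{ji}^\top$ for all $i,j$ in it.

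\begin{proposition}
\label{prop:explicit}
Under \eqref{eq:market}, a player is critical if and only if it lies in, or has a directed path to, a component that is not potential.
\end{proposition}

The proof is in Appendix~\ref{app:explicit}.
That guaranteed existence forces a potential is known for other classes of games, notably cost sharing and weighted congestion games \citep{gopalakrishnan,harksklimm}.
Here the proposition serves to identify $\bar R$.

We can now verify Table~\ref{tab:models}.
In the first row no player is critical; a Cournot firm's effect on its own revenue is counted in its private cost.
In the other rows every player is critical.
The second row is primal-dual.
In the third, $\sum_iq_i(u,v)=\beta\|\sum_iv_i\|^2$, which is nonpositive only if $u=0$.
This coupling is interchangeable, but it is not a product.
In the last two rows, $v=(1,0)$ gives $q_1=q_2=0$ with $u\notin U=\{0\}$, so neither is interchangeable.
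Thus a duopoly of one Cournot firm and one price taker is $\Sig$-complete, although two firms of the same kind give a problem in $\Del$.

\subsection{Application: Nash games with nonlinear interactions}
\label{sec:stage}

Fix a \emph{stage game} with finite action sets and arbitrary rational costs $f_i$.
In a \emph{schedule game}, each player chooses a stage action for each of $N$ periods, subject to its own bounded mixed-integer linear system in the indicator variables and auxiliary variables.
It pays a private linear cost plus its stage costs.
The number $N$ is part of the input.

A \emph{square} consists of two players $i,j$, two actions for each, and fixed actions for the others.
Its \emph{coefficients} $(\alpha,\beta)$ are the mixed differences $f(1,1)-f(1,0)-f(0,1)+f(0,0)$ of $f=f_i$ and $f=f_j$.
Draw an arc $j\to i$ if some such square has $\alpha\ne0$.
Call the stage game \emph{layered potential} if there are $d_i>0$ with $d_i\alpha=d_j\beta$ for every square whose players lie in one strongly connected component.

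\begin{theorem}
\label{thm:stage}
If the stage game is layered potential, every schedule game has a pure Nash equilibrium.
Otherwise, deciding whether a schedule game has one is $\Sig$-complete.
\end{theorem}
\begin{proof}
In the first case, treat the components in topological order.
With all other schedules fixed, the costs $d_if_i$ in a component have an exact potential in each period, by the four-cycle criterion \citep[Corollary~2.9]{monderer}.
Minimize the sum of these potentials and the weighted private costs.
Later components do not affect the incentives of earlier ones, so the result is an equilibrium.

In the second case, membership follows by guessing the schedules and their optimal private costs.
For hardness, define a coupling $x=My$ as follows.
For each square, give $i$ a coordinate $y$ and $j$ a coordinate $y'$, with prices $\alpha y'$ and $\beta y$ respectively.
The diagonal blocks of $M$ vanish, so equilibria are Nash equilibria.
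By Proposition~\ref{prop:explicit}, the set $C$ of critical players contains a component that is not potential, and so $M_{CC}\ne0$.
Choose a rational $v$ supported on one player of $C$ with $u=M_{CC}v\ne0$.
All $q_i(u,v)$ vanish, so $\bar R$ is not interchangeable.

Apply the reduction of Theorem~\ref{thm:main} with $\omega(s)=s$.
The traps may be taken finite and rational: discretize $\Gamma^+$ as in Step~3 of Appendix~\ref{app:explicit}, keeping the actions of one rational equilibrium of $\Gamma^-$.
There are then a fixed integer $D$ and an integer $H$ polynomial in $k$ such that every quantity coordinate $y$ has $\nu=Dy+H\in\{0,\dots,2H\}$.

Replace each pair $y,y'$ in each period by $(2H)^2$ plays of its square, indexed by $(a,a')\in\{1,\dots,2H\}^2$.
Player $i$ must take action $1$ exactly when $a\le\nu$, and player $j$ exactly when $a'\le\nu'$.
The other players take their fixed actions.
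The stage costs of $i$ add up to $D^2\alpha yy'$, plus an affine function of $y$, plus a function of $y'$.
The same holds for $j$ with $\beta$.
Multiply the private costs by $D^2$ and subtract each player's own affine terms.
Every cost difference from a unilateral deviation is now $D^2$ times the original one, so existence is preserved.
\end{proof}

For example, take a Cournot duopoly with outputs $a_i\in\{0,1,2\}$ and $f_i=-a_iP(a_1+a_2)$.
The square $\{0,2\}\times\{0,1\}$ has $\beta-\alpha=P(1)-2P(2)+P(3)$, and its mirror image has coefficients $(\beta,\alpha)$.
If $\alpha\ne\beta$, both arcs are present and no positive weights fit both squares.
So existence is $\Sig$-complete whenever the inverse demand $P$ is not affine on $\{1,2,3\}$.

\section{Conclusions}

For linear side constraints, two properties of the reduced coupling decide whether bilevel methods are needed.
Interchangeability decides it for equilibrium existence, and primal-dual structure decides it for minimum disequilibrium.
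Markets with price-responsive demand have the first property without the second.

The results are for a fixed coupling, and hence a fixed number of players.
The lower bounds carry over to any class of players that contains MILPs, while the exact upper bounds use linearity.
We have described the critical players explicitly only for couplings of the form \eqref{eq:market}.
Algorithm~\ref{alg:main} relies on the ellipsoid method, and we have not tested a practical version.
Side constraints with inequalities or complementarity conditions remain to be classified.

\appendix

\section{Proof of Theorem~\ref{thm:alg}}
\label{app:alg}

We use the following standard results \citep[Chapters~4 and~6]{gls}.
For a rational polyhedron with a known bound on the size of its inequalities, separation and exact linear optimization reduce to each other in polynomial time.
For a polytope with either oracle, one can compute the affine hull.
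One can also find a point of the polytope that minimizes a convex function to within $\epsilon$, given evaluations of the function to any requested precision.
The time is polynomial in the encoding bound, the dimension, $\log(1/\epsilon)$ and the logarithm of a Lipschitz constant.
These results apply to $\conv Y_i$, and hence to the polytopes $P$ and the dual problem in Algorithm~\ref{alg:main}.

Any solution of the joint MILP is an equilibrium.
It therefore suffices to show that every step succeeds within a polynomial time bound when an equilibrium exists; a run that exceeds the bound is counted as failing.
Fix a rational equilibrium $(x^*,c^*,y^*)$ as in Lemma~\ref{lem:small}, and write $w^*=(x^*,y^*)$.
We show by induction that $A=w^*+L_k^N$ at the start of iteration $k$.
This is clear for $k=0$.

\emph{The convex problem.}
Let $F=\sum_id_ir_i$, $\ell=\sum_j\theta_j\ell_j$, and $h(w)=\sum_t\ell(w^t)^2$ for $w=(x,y)$.
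Each $-g_i^*$ is convex.
By \eqref{eq:chain}, both $F-h$ and $F$ are therefore convex on $\{(x,c,y):(x,y)\in A\}$.
Moreover $F\ge0$ on $P$, and $F$ vanishes at the fixed equilibrium, which lies in $P$.
Evaluating $F$ at the midpoint of that equilibrium and any $(x,c,y)\in P$ gives
\[
0\le\tfrac12F(x,c,y)-\tfrac14h(w-w^*).
\]
So an $\epsilon$-minimizer determines each $\ell(w^{*t})$ to within $\sqrt{2\epsilon}$.

\emph{Rounding.}
Fix $t$.
The numbers $\ell_j(w^{*t})$ have the form $a_j/a_0$ with integers $1\le a_0\le H$ and $|a_j|\le H$, for a known $H$ of polynomial size.
There is an integer $\kappa$, depending only on $\theta$, such that
\[
\Bigl|\sum_j\theta_jb_j\Bigr|\ge(2\|b\|_\infty)^{-\kappa}\qquad\text{for all nonzero } b\in\Z^J.
\]
This is Liouville's inequality: a fixed multiple of the sum is a nonzero algebraic integer, so it has norm at least one in absolute value, while its conjugates are $O(\|b\|_\infty)$.
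Thus distinct candidate vectors $(a_j/a_0)_j$ give values of $\sum_j\theta_ja_j/a_0$ that differ by at least $\eta=H^{-2}(4H^2)^{-\kappa}$.

Take $\epsilon=\eta^2/512$.
Compute a rational $\tilde\ell$ within $\eta/8$ of $\ell(w^{*t})$, and rationals $\tilde\theta_j$ within $\eta/(8JH)$ of $\theta_j$.
Find integers in the stated ranges with
\[
\Bigl|\sum_j\tilde\theta_ja_j-a_0\tilde\ell\Bigr|\le a_0\eta/4.
\]
This integer program has a fixed number of variables, so it takes polynomial time \citep{lenstra}.
The true values solve it.
Any solution has $\sum_j\theta_ja_j/a_0$ within $\eta/2$ of $\ell(w^{*t})$, so it gives the true ratios $a_{jt}=\ell_j(w^{*t})$.
Adding these equations yields $A=w^*+L_{k+1}^N$.

\emph{The last two steps.}
After the loop, $x^*-x^0\in U^N$ and $y^*-y^0\in V^N$.
For $x\in x^0+U^N$ the point $(x,c^*,y^*)$ is feasible, and its weighted regret is
\[
\sum_i\bar d_ir_i=\sum_i\bar d_i\bigl(c_i^*+\ip{x_i}{y_i^*-y_i^0}\bigr)+\sum_i\bar d_i\bigl(\ip{x_i}{y_i^0}-g_i^*(x_i)\bigr).
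\]
By Lemma~\ref{lem:chain}(1), the first sum on the right does not depend on $x$.
The left side is nonnegative and vanishes at $x^*$, so it also vanishes at $\hat x$.
Since all $\bar d_i$ are positive, $(\hat x,c^*,y^*)$ is an equilibrium, and the joint MILP is feasible.
\qed

\section{Proof of Proposition~\ref{prop:explicit}}
\label{app:explicit}

Let $C^*$ be the set described in the proposition.
Vectors in $W^\perp$ vanish on the blocks of unconstrained players, so those players face the prices $x_i=(My)_i$.

\emph{Step 1: players outside $C^*$ are not critical.}
The set $C^*$ contains all constrained players and receives no arc from outside.
It therefore defines a subgame, and equilibria restrict to equilibria of this subgame.
Conversely, extend an equilibrium of the subgame to the remaining components $S$ in topological order, by minimizing
\[
\sum_{i\in S}d_i\Bigl(c_i+\sum_{j\notin S}\ip{y_i}{M_{ij}y_j}+\tfrac12\sum_{j\in S}\ip{y_i}{M_{ij}y_j}\Bigr).
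\]
Here the blocks of $M$ act period by period.
If $i$ changes its action by $(\gamma,z)$, this function changes by $d_i(\gamma+\ip{x_i}{z}+\frac12\ip{z}{M_{ii}z})$.
At a minimizer the change is nonnegative, and so $\gamma+\ip{x_i}{z}\ge0$.
Thus existence does not depend on the action sets outside $C^*$.

\emph{Step 2: constrained players, and players with an arc to a critical player, are critical.}
Give player $j$ the single action $(0,e)$ with $e\in E_j$ rational, and give everyone else $(0,0)$.
If $j$ is constrained, some $e$ makes the game infeasible, while $e=0$ gives an equilibrium.
So $j$ is critical by Proposition~\ref{prop:remove}.

Now let $j$ be noncritical, and hence unconstrained.
Give each $i\in C$ the threats $(0,\pm z)$ for the unit vectors $z$ of $E_i$.
Stability then means $x_C=0$.
Let $f$ be $Me$ with the blocks outside $C$ set to zero.
A stable equilibrium exists exactly when $f\in W^\perp$.
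But $f\in W$, because $Me\in W$ and the players outside $C$ are unconstrained.
So one exists exactly when $f=0$, which holds for $e=0$.
The game built in Lemma~\ref{lem:threat} depends on $e$ only through the action set of $j$.
By Proposition~\ref{prop:remove}, $f=0$ for all rational $e$, so $j$ has no arc into $C$.

\emph{Step 3: reduction to compact examples.}
It remains to find a critical player in each component $S$ that is not potential and has no constrained player.
By Proposition~\ref{prop:remove}, it suffices to give a game without equilibrium in which everyone outside $S$ has only the action $(0,0)$.
In such a game all action profiles are feasible, and they determine the prices in $S$.
We may use arbitrary compact action sets.
Indeed, if there is no equilibrium, the total regret has a positive minimum, and it stays positive when the sets are replaced by finite rational sets that are close enough in Hausdorff distance.

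We use two examples in which one player chooses $z$ and faces the price $Hz$.
\begin{enumerate}
\item[(A)] If $\ip{a}{Ha}>0$, the actions $(0,\pm a)$ give no equilibrium.
\item[(B)] If $H\ne H^\top$, choose coordinate vectors $a,b$ with $\ip{b}{Ha}\ne\ip{a}{Hb}$.
Take the quantities $z(\phi)=a\cos\phi+b\sin\phi$, with private cost $-\frac12\ip{z}{Hz}$.
At the fixed price $Hz(\phi)$, the derivative of the objective along the circle at $z(\phi)$ is $\frac12(\ip{b}{Ha}-\ip{a}{Hb})\ne0$.
So there is no equilibrium.
\end{enumerate}
We may therefore assume that each $M_{ii}$ in $S$ is symmetric negative semidefinite.

\emph{Step 4: construction of the examples.}
A \emph{link} on an arc $j\to i$ is a pair $e\in E_j$, $f\in E_i$ with $\ip{f}{M_{ij}e}=1$.
Its \emph{ratio} is $\lambda=\ip{e}{M_{ji}f}$.
Suppose that all ratios in $S$ are nonnegative, and that every choice of links around a simple directed cycle has product of ratios $1$.
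Every arc of $S$ lies on such a cycle, so all its links have the same ratio $\lambda>0$.
By scaling and continuity, $M_{ji}^\top=\lambda M_{ij}$.
The cycle condition also gives positive weights with $d_i=\lambda d_j$ on each arc.
Then $S$ is potential, contrary to assumption.
So some link has a negative ratio, or some cycle of links has product different from $1$.

Call player $i$ a \emph{follower along $w$} if it chooses the quantity $\sigma w$, with $\sigma$ in a compact interval, at private cost $\frac12(\kappa-\ip{w}{M_{ii}w})\sigma^2$, where $\kappa>0$.
This cost is convex.
If the other players contribute $\pi$ to $\ip{x_i}{w}$, the follower has zero regret exactly when $\sigma$ is the projection of $-\pi/\kappa$ onto the interval.
Players not mentioned below have only the action $(0,0)$.

If a link has $\lambda<0$, let $j$ choose $\alpha e$ with $\alpha=\pm1$, and let $i$ follow along $f$ on $[-1/\kappa,1/\kappa]$.
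In an equilibrium $\sigma=-\alpha/\kappa$, so the price per unit of $\alpha$ is $(\ip{e}{M_{jj}e}-\lambda/\kappa)\alpha$.
For small $\kappa$, example~(A) applies.

Otherwise, take a cycle $1\to\dots\to k\to1$ with links $(e_l,f_l)$ and $\lambda_1\cdots\lambda_k\ne1$.
Place link $l$ in period $l$.
Player $1$ chooses $\alpha e_1$ in period $1$ and $\beta f_k$ in period $k$, with $(\alpha,\beta)$ on the unit circle.
Player $l\ge2$ follows on $[-1,1]$ along the vector equal to $f_{l-1}$ in period $l-1$ and $e_l$ in period $l$.
Take $\kappa>1+\max_l|\lambda_l|$.
The projections are then inactive, and an equilibrium must satisfy
\[
\sigma_{l-1}+\kappa\sigma_l+\lambda_l\sigma_{l+1}=0\quad(2\le l\le k),\qquad \sigma_1=\alpha,\quad\sigma_{k+1}=\beta.
\]
This tridiagonal system is diagonally dominant, so its determinant $\Delta$ is nonzero.
By Cramer's rule,
\[
\frac{\partial\sigma_k}{\partial\alpha}=\frac{(-1)^{k-1}}{\Delta},\qquad
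\frac{\partial\sigma_2}{\partial\beta}=\frac{(-1)^{k-1}\lambda_2\cdots\lambda_k}{\Delta}.
\]
The prices per unit of $\alpha$ and $\beta$ are $\ip{e_1}{M_{11}e_1}\alpha+\lambda_1\sigma_2$ and $\ip{f_k}{M_{11}f_k}\beta+\sigma_k$.
They depend on $(\alpha,\beta)$ through a matrix whose off-diagonal entries have ratio $\lambda_1\cdots\lambda_k\ne1$.
Giving player $1$ the private cost of example~(B) leaves no equilibrium.
\qed

\end{document}
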